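\documentclass[12pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\LKJ}{\operatorname{LKJ}}
\newcommand{\PPP}{\operatorname{PPP}}
\newcommand{\dTV}{d_{\mathrm{TV}}}

\title{Correlation Matrices One Column at a Time:\\ A Short Proof of the Poisson Limit for Extremes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent \citet{Hansen:2026a} proved that the extreme entries of an $n\times n$ LKJ correlation matrix converge to a Poisson point process, for every sequence of shape parameters, and that exceedance counts are within $O(n^{-1})$ in total variation of Poisson variables with the same means. We give a short proof that starts from the LKJ density and uses neither the Wishart representation nor the Chen--Stein method. Each entry in a column is independent of the matrix with that row and column deleted. The columns can therefore be exchanged for Poisson processes one at a time, and an exchange costs only the expected number of pairs of points involved. The bound is explicit and applies to the entire process above a threshold. Exchanging single entries improves the rate to $O(n^{-2})$, and the factorization behind the proof also gives the Marchenko--Pastur limit for the LKJ family directly.

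\textbf{MSC2020 subject classifications:} Primary 60B20, 60G70; secondary 60G55, 62H10.
\end{abstract}

\section{Introduction}

The law $\LKJ_n(\eta)$ of \citet{LKJ:2009} is a standard model for a random $n\times n$ correlation matrix $C$. For $\eta>0$, it gives the $d=n(n-1)/2$ entries above the diagonal a density proportional to $\det(C)^{\eta-1}$ on the elliptope $\mathcal{E}_n$, the set of positive semidefinite matrices with unit diagonal. The choice $\eta=1$ is the uniform law.

Although positive semidefiniteness ties the entries together, the largest ones behave as if they were independent. \citet[theorem~3]{Hansen:2026a} shows that, under $\LKJ_n(\eta_n)$ with arbitrary $\eta_n>0$, the normalized squared correlations converge to a Poisson point process. His proof also gives a total-variation error of $O(n^{-1})$ for finitely many exceedance counts, when the Poisson variables are given the exact means. It represents $C$ as a normalized Wishart matrix with real degrees of freedom, extracts pairwise independence and a dependency graph from the Bartlett decomposition, and expands a Beta tail integral at its endpoint. The Poisson approximation itself is supplied by the process version of the Chen--Stein theorem \citep{AGG:1989}, and Kallenberg's criterion completes the argument.

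This paper proves the theorem, including the rate, from two elementary observations. The first is that $C_{ij}$ is independent of the whole matrix that remains when variable $j$ is deleted (Lemma~\ref{lem:delete}). Thus, when the upper triangle is revealed column by column, the exceedances in the next column have a mean measure that does not depend on what has been seen. The second is that every function of a point configuration is affine on configurations with at most one point. Replacing the exceedances in a column by a Poisson process with the same mean therefore leaves only an error from pairs of points. There are $n-1$ columns and each contributes $O(n^{-2})$, which gives Theorem~\ref{thm:PPP}. The only tools are a Schur complement, dominated convergence, and the basic properties of Poisson processes.

The result has many predecessors for sample correlations. \citet{Jiang:2004a} found the Gumbel limit of the largest one, \citet{HeroRajaratnam:2011} and \citet{CaiJiang:2012} exploited their representation by random unit vectors, and \citet{HMY:2021} proved point-process convergence in a setting that includes the uniform law. The ingredients of our proof also have a history. The factorization in Lemma~\ref{lem:delete} is one step of the onion method of \citet{GhoshHenderson:2003} and \citet{LKJ:2009}, which \citet{Hansen:2026b} relates to the Bartlett decomposition. For the uniform law, \citet{Hansen:2026c} uses the same deletion property to prove independence along forests. Replacing summands one at a time is the method of \citet{Lindeberg:1922}. Poisson approximation for independent rare summands is treated by \citet{LeCam:1960} and \citet{Grigelionis:1963}, and the principle that nearly deterministic conditional means can stand in for independence is found in \citet{Freedman:1974} and \citet{Serfling:1975}. Our contribution is to group the entries by column, which makes the conditional means exactly deterministic and reduces the approximation to a few lines.

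The remaining results are not needed for Theorem~\ref{thm:PPP}. Proposition~\ref{prop:rate} improves its rate to $O(n^{-2})$. Theorem~\ref{thm:MP} recovers the spectral and Frobenius limits of \citet[theorems~2 and~4]{Hansen:2026a} from Lemma~\ref{lem:delete}. The other two theorems of that paper, on the spectral floor and the nearest correlation matrix, already have proofs of a few lines, and we do not revisit them.

\section{Deleting One Variable}\label{sec:delete}

Throughout, $n\geq2$ and $\nu=n+2\eta-1$. We write $\nu_n$ when $\eta=\eta_n$, and note that $\nu_n>n-1$. Let $C_{-j}$ be $C$ without its $j$th row and column. An LKJ matrix is almost surely positive definite, so there is a unique $u\in\mathbb{R}^{n-1}$ such that
\begin{equation}\label{eq:block}
C=\begin{pmatrix}A&Lu\\ u^\prime L^\prime&1\end{pmatrix},\qquad A=C_{-n}=LL^\prime,
\end{equation}
where $L$ is the lower triangular Cholesky factor of $A$.

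\begin{lemma}[Deletion]\label{lem:delete}
Let $C\sim\LKJ_n(\eta)$. The vector $u$ is independent of $A$, with density proportional to $(1-\|u\|^2)^{\eta-1}$ on the unit ball. For all $i\neq j$, the entry $C_{ij}$ is independent of $C_{-j}$, with density proportional to $(1-x^2)^{(\nu-3)/2}$ on $(-1,1)$.
\end{lemma}

\noindent{\bf Proof.}
By the Schur complement, $C\succ0$ if and only if $A\succ0$ and $\|u\|<1$, and $\det(C)=\det(A)(1-\|u\|^2)$. The map $u\mapsto Lu$ has Jacobian $\det(A)^{1/2}$, so $(A,u)$ has density proportional to
$$
\det(A)^{\eta-1/2}\,(1-\|u\|^2)^{\eta-1}
$$
on a product set. This proves the first claim. The first row of $L$ is $(1,0,\ldots,0)$, so $C_{1n}=u_1$, which is independent of $C_{-n}$. Integrating out the other $n-2$ coordinates, after scaling them by $(1-u_1^2)^{1/2}$, gives the exponent $\eta-1+(n-2)/2=(\nu-3)/2$. The general pair $(i,j)$ follows because the LKJ density is unchanged when the variables are permuted.\hfill$\square$

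\medskip
In particular, distinct entries above the diagonal are pairwise independent, since one of them has an index that the other lacks. The lemma concerns one entry at a time: the column $Lu$ as a whole does depend on $A$.

\section{Poisson Limits for the Largest Correlations}\label{sec:extremes}

Let $C\sim\LKJ_n(\eta_n)$, where $\eta_n>0$ is any sequence. With the normalization of \citet{Hansen:2026a}, put
$$
\mu_n=4\log n-\log\log n,\qquad X_{ij}=\nu_nC_{ij}^2-\mu_n,\qquad \Xi_n=\sum_{i<j}\delta_{X_{ij}}.
$$
Let $\lambda_n=\E\,\Xi_n$ be the mean measure and $g_n$ its density, and let $\Lambda$ be the measure on $\mathbb{R}$ with density $g(x)=e^{-x/2}/(2\sqrt{8\pi})$.

\begin{lemma}[Limiting intensity]\label{lem:intensity}
For every $t\in\mathbb{R}$, $\int_t^\infty|g_n(x)-g(x)|\,dx\rightarrow0$.
\end{lemma}

The proof is essentially the density calculation in the last step of the proof of \citet[lemma~2]{Hansen:2026a}. The endpoint expansion that precedes it there can be dispensed with.

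Write $\PPP(\lambda)$ for a Poisson process with mean measure $\lambda$. For two point processes, let $\dTV^{\,t}$ be the total-variation distance, $\sup_B|P(B)-Q(B)|$, between the laws $P$ and $Q$ of their restrictions to $(t,\infty)$.

\begin{theorem}[Poisson approximation]\label{thm:PPP}
Let $C\sim\LKJ_n(\eta_n)$ with $\eta_n>0$, and fix $t\in\mathbb{R}$.\newline
(i) For every $n\geq2$,
$$
\dTV^{\,t}\bigl(\Xi_n,\PPP(\lambda_n)\bigr)\leq\frac{4\lambda_n(t,\infty)^2}{n}.
$$
(ii) As $n\rightarrow\infty$, the bound in (i) is $O(n^{-1})$, and $\dTV^{\,t}\bigl(\Xi_n,\PPP(\Lambda)\bigr)\rightarrow0$.
\end{theorem}

Total variation cannot increase under a measurable map, so the theorem covers every statistic of the points above $t$ at once. This includes counts in sets that are bounded below, and integrals of continuous functions with compact support in $(-\infty,\infty]$. The following is therefore immediate.

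\begin{corollary}[Counts and maximum]\label{cor:counts}
The process $\Xi_n$ converges in distribution to $\PPP(\Lambda)$ in the vague topology on $(-\infty,\infty]$. If $B_1,\ldots,B_k$ are disjoint Borel sets that are bounded below, then
$$
\dTV\Bigl(\bigl(\Xi_n(B_1),\ldots,\Xi_n(B_k)\bigr),\ {\textstyle\bigotimes_r}\operatorname{Poisson}(\lambda_n(B_r))\Bigr)=O(n^{-1}),
$$
and the counts converge jointly to independent $\operatorname{Poisson}(\Lambda(B_r))$ variables. In particular, $\Pr(\max_{i<j}X_{ij}\leq t)\rightarrow\exp\{-e^{-t/2}/\sqrt{8\pi}\}$.
\end{corollary}

Corollary~\ref{cor:counts} contains theorem~3 of \citet{Hansen:2026a}, the accompanying error bound, and the Gumbel limit. The condition $\Lambda(\partial B_r)=0$ imposed there is not needed.

\section{Further Consequences of the Deletion Lemma}

\subsection{A Faster Rate}

The bound in Theorem~\ref{thm:PPP} charges for pairs of exceedances that share a variable. So does the Chen--Stein bound used by \citet{Hansen:2026a}, and both are of exact order $n^{-1}$. The true error is smaller.

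\begin{proposition}[Improved rate]\label{prop:rate}
In the setting of Theorem~\ref{thm:PPP},
$$
\dTV^{\,t}\bigl(\Xi_n,\PPP(\lambda_n)\bigr)=O(n^{-2}).
$$
\end{proposition}

The reason is that $C_{ij}$ is independent of $C_{-i}$ as well as of $C_{-j}$. Its dependence on the other entries matters only when both $i$ and $j$ take part in further exceedances. We have not found this rate in the literature on LKJ matrices; for refinements of Poisson approximation for dissociated counts by the Chen--Stein method, see \citet{BarbourEagleson:1987}.

\subsection{The Spectrum and the Frobenius Distance}

For $c\in(0,1]$, the Marchenko--Pastur law $F_c$ has density $\sqrt{(x_+-x)(x-x_-)}/(2\pi cx)$ between $x_\pm=(1\pm\sqrt{c})^2$. We need one fact about it: for $s>0$, its Stieltjes transform $m=\int(x+s)^{-1}dF_c(x)$ satisfies
\begin{equation}\label{eq:MP}
m(1+s-c+csm)=1;
\end{equation}
see \citet[lemma~3.11]{BaiSilverstein:2010}.

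\begin{theorem}[Spectral and Frobenius limits]\label{thm:MP}
Let $C\sim\LKJ_n(\eta_n)$ with $\eta_n>0$.\newline
(i) If $\eta_n/n\rightarrow\theta\in[0,\infty)$, then the empirical distribution of the eigenvalues of $C$ tends weakly to $F_c$ in probability, where $c=1/(1+2\theta)$.\newline
(ii) The mean of $\|C-I_n\|_F^2$ is $n(n-1)/\nu_n$, and its ratio to this mean tends to one in probability.
\end{theorem}

This is theorem~4 of \citet{Hansen:2026a}; for integer $\nu_n$, part (i) goes back to \citet{Jiang:2004b}. Hansen's proof of (i) couples a Wishart matrix to one with integer degrees of freedom, invokes the Marchenko--Pastur theorem and a largest-eigenvalue bound for the latter, and then removes the rounding and the diagonal scaling. With Lemma~\ref{lem:delete}, the standard resolvent method \citep{BaiZhou:2008,Yaskov:2016} applies to $C$ itself, and these steps are unnecessary. For (ii) we repeat Hansen's argument.

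\section{Conclusion}

The Poisson limit for LKJ matrices rests on the independence of $C_{ij}$ and $C_{-j}$. This one property fixes the conditional mean of the exceedances in a column and also controls the pairs among them. Theorem~\ref{thm:PPP}(i) therefore holds for every symmetric random array that has this property and identically distributed off-diagonal entries. The Beta marginal serves only to identify the limiting intensity.

\appendix
\setcounter{equation}{0}\renewcommand{\theequation}{A.\arabic{equation}}

\section{Proofs of Main Results}

The first two proofs, together with Lemma~\ref{lem:delete}, make up the entire proof of the Poisson limit. We write $\nu$ for $\nu_n$.

\bigskip
\noindent{\bf Proof of Lemma~\ref{lem:intensity}.}
By Lemma~\ref{lem:delete}, the density of $\nu C_{12}^2$ at $y>0$ is
\begin{equation}\label{eq:density}
a_n\,y^{-1/2}e^{-y/2}\,r_n(y),\qquad r_n(y)=e^{y/2}(1-y/\nu)^{(\nu-3)/2}\,\mathbf{1}\{y<\nu\},
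\end{equation}
where $a_n$ is a normalizing constant. For $n\geq4$, the inequality $1-z\leq e^{-z}$ gives $r_n\leq e^{3/2}$. Also $\log r_n(y)=O((y+y^2)/\nu)$ for $y\leq\nu/2$, so $r_n(y)\rightarrow1$ whenever $y=O(\log n)$. By dominated convergence, $1/a_n\rightarrow\int_0^\infty y^{-1/2}e^{-y/2}dy=\sqrt{2\pi}$. Once $\mu_n\geq2|t|$, we have for $x>t$
$$
g_n(x)=\bigl[d\,a_n\,\mu_n^{-1/2}e^{-\mu_n/2}\bigr]\cdot\bigl[(1+x/\mu_n)^{-1/2}\,r_n(\mu_n+x)\bigr]\cdot e^{-x/2}.
$$
The first bracket tends to $1/(2\sqrt{8\pi})$, because $e^{-\mu_n/2}=n^{-2}\sqrt{\log n}$ and $\mu_n\sim4\log n$. The second tends to one and is at most $\sqrt2\,e^{3/2}$. Dominated convergence gives the claim.\hfill$\square$

\bigskip
\noindent{\bf Proof of Theorem~\ref{thm:PPP}.}
(i) Let $h$ be a measurable function from finite counting measures on $(t,\infty)$ to $[0,1]$. For two such measures $S$ and $\xi=\delta_{x_1}+\cdots+\delta_{x_N}$,
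\begin{equation}\label{eq:expand}
\Bigl|\,h(S+\xi)-h(S)-\int\bigl[h(S+\delta_x)-h(S)\bigr]\xi(dx)\Bigr|\leq N(N-1).
\end{equation}
Indeed, the left side is zero if $N\leq1$. Otherwise it is the distance between $h(S+\xi)+(N-1)h(S)$ and $\sum_kh(S+\delta_{x_k})$, which both lie in $[0,N]$.

Let $\rho$ be the law of $X_{12}$ restricted to $(t,\infty)$, with total mass $p=\lambda_n(t,\infty)/d$. For $j=2,\ldots,n$, let
$$
\xi_j=\sum_{i<j}\mathbf{1}\{X_{ij}>t\}\,\delta_{X_{ij}}
$$
be the exceedances in column $j$, and let $\Pi_j\sim\PPP((j-1)\rho)$ be independent of each other and of $C$. On $(t,\infty)$, $\sum_j\xi_j$ equals $\Xi_n$ and $\sum_j\Pi_j$ is a $\PPP(\lambda_n)$. With $S_j=\sum_{k<j}\xi_k+\sum_{k>j}\Pi_k$, we have the telescoping sum
$$
h\Bigl(\sum_j\xi_j\Bigr)-h\Bigl(\sum_j\Pi_j\Bigr)=\sum_{j=2}^n\bigl[h(S_j+\xi_j)-h(S_j+\Pi_j)\bigr].
$$

Apply (\ref{eq:expand}) with $S=S_j$, first to $\xi_j$ and then to $\Pi_j$. Since $S_j$ is a function of $C_{-j}$ and $(\Pi_k)_{k>j}$, it is independent of each single $X_{ij}$ by Lemma~\ref{lem:delete}, and it is independent of $\Pi_j$. By linearity, the integral in (\ref{eq:expand}) has the same expectation in both cases, namely
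$$
(j-1)\int\E\bigl[h(S_j+\delta_x)-h(S_j)\bigr]\rho(dx).
$$
Only the remainders are left. The expectation of $N(N-1)$ is $(j-1)(j-2)p^2$ for $\xi_j$, by pairwise independence, and $(j-1)^2p^2$ for $\Pi_j$. Hence
$$
\Bigl|\E h\Bigl(\sum_j\xi_j\Bigr)-\E h\Bigl(\sum_j\Pi_j\Bigr)\Bigr|\leq\sum_{j=2}^n2(j-1)^2p^2\leq2(n-1)dp^2=\frac{4\lambda_n(t,\infty)^2}{n}.
$$
Taking the supremum over $h$ proves (i).

(ii) By Lemma~\ref{lem:intensity}, $\lambda_n(t,\infty)$ is bounded. Construct $\PPP(\lambda_n)$ and $\PPP(\Lambda)$ on $(t,\infty)$ by adding independent Poisson processes to a common one with intensity $\min(g_n,g)$. They agree unless a point is added, which has probability at most $\int_t^\infty|g_n-g|\rightarrow0$. Now use (i) and the triangle inequality.\hfill$\square$

\bigskip
\noindent{\bf Proof of Proposition~\ref{prop:rate}.}
Keep $h$, $\rho$ and $p=O(n^{-2})$ from the preceding proof, let $n$ be large, and let $q$ be the probability that $X_{12}$, $X_{1n}$ and $X_{2n}$ all exceed $t$.

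\textit{Step~1 (exchanging single entries).} Order the $d$ pairs of indices in any way. For each pair $\alpha$, let $\zeta_\alpha=\mathbf{1}\{X_\alpha>t\}\delta_{X_\alpha}$, and let $\Pi_\alpha\sim\PPP(\rho)$ be independent of each other and of $C$. In the corresponding telescoping sum, the term for $\alpha=\{i,j\}$ is $D(S)$, where
$$
D(\sigma)=h(\sigma+\zeta_\alpha)-h(\sigma+\Pi_\alpha),\qquad S=\sum_{\beta<\alpha}\zeta_\beta+\sum_{\beta>\alpha}\Pi_\beta.
$$
Let $U$ and $V$ be the sums of the $\zeta_\beta$, $\beta<\alpha$, with $i\in\beta$ and with $j\in\beta$, respectively. By Lemma~\ref{lem:delete}, each of $S-U$, $S-V$ and $S-U-V$ is independent of $\zeta_\alpha$, and each is independent of $\Pi_\alpha$. So (\ref{eq:expand}) gives $|\E D(\sigma)|\leq p^2$ for these three choices of $\sigma$. The second difference
$$
D(S)-D(S-U)-D(S-V)+D(S-U-V)
$$
is at most $4$ in absolute value, and it vanishes unless $U$, $V$ and $\zeta_\alpha+\Pi_\alpha$ are all nonzero. That requires $X_{ik}>t$ and $X_{jl}>t$ for some $k,l\notin\{i,j\}$, together with $\Pi_\alpha\neq0$ or $X_{ij}>t$. For given $k$ and $l$, the first alternative has probability at most $p^3$. The second has probability $q$ if $k=l$, and $p^3$ if $k\neq l$, by deleting $l$ and then $k$. Summing over $k$, $l$ and $\alpha$,
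$$
\dTV^{\,t}\bigl(\Xi_n,\PPP(\lambda_n)\bigr)\leq d\,(3p^2+8n^2p^3+4nq)=O(n^{-2}+n^3q).
$$

\textit{Step~2 (triangles).} It remains to show that $q=O(n^{-5})$. By (\ref{eq:density}), there is a constant $K$ such that $\Pr(\nu C_{12}^2>y)\leq Ke^{-y/2}$ for $y\geq1$. If $X_{1n}>t$ and $X_{2n}>t$, then $\nu(C_{1n}\pm C_{2n})^2>4(\mu_n+t)$ for one choice of sign. Given $A$ in (\ref{eq:block}), the rotation invariance of $u$ shows that $C_{1n}\pm C_{2n}$ is distributed as $(2\pm2C_{12})^{1/2}u_1$. When $|C_{12}|\leq\tfrac14$ we have $2\pm2C_{12}\leq\tfrac52$. Therefore
\begin{align*}
q&\leq\Pr\bigl(|C_{12}|>\tfrac14\bigr)+2p\Pr\bigl(\nu u_1^2>\tfrac85(\mu_n+t)\bigr)\\
&\leq Ke^{-\nu/32}+2Kp\,e^{-4(\mu_n+t)/5}=O(n^{-26/5}\log n),
\end{align*}
which is $O(n^{-5})$.\hfill$\square$

\bigskip
\noindent{\bf Proof of Theorem~\ref{thm:MP}.}
By Lemma~\ref{lem:delete}, $(u_1^2,\ldots,u_{n-1}^2,1-\|u\|^2)$ is Dirichlet with parameters $(\tfrac12,\ldots,\tfrac12,\eta_n)$, whose sum is $\nu/2$. The $u_i^2$ thus have mean $1/\nu$, variance at most $2/\nu^2$, and negative covariances.

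(i) Fix $s>0$, and put $G=(C+sI_n)^{-1}$ and $m_n=\tfrac1n\operatorname{tr}G$. By (\ref{eq:block}) and the Schur complement,
$$
1/G_{nn}=1+s-u^\prime Mu,\qquad M=L^\prime(A+sI_{n-1})^{-1}L.
$$
The eigenvalues $\kappa_i$ of $M$ are the images of those of $A$ under the increasing map $x\mapsto x/(x+s)\in[0,1]$. Given $A$, the form $u^\prime Mu$ is distributed as $\sum_i\kappa_iu_i^2$, so it has mean $\operatorname{tr}(M)/\nu$ and variance at most $2n/\nu^2$. The eigenvalues of $A$ interlace those of $C$, so $\operatorname{tr}M$ is within one of $\operatorname{tr}(CG)=n(1-sm_n)\in[0,n]$. Consequently,
$$
\E\bigl|1/G_{nn}-(1+s-c+csm_n)\bigr|\leq\frac{1+\sqrt{2n}}{\nu}+\Bigl|\frac{n}{\nu}-c\Bigr|\rightarrow0.
$$
By permutation invariance the same bound holds for every $G_{jj}$. Multiplying inside the expectation by $G_{jj}\in(0,1/s]$ and averaging over $j$ gives $\E|Q(m_n)|\rightarrow0$, where $Q(x)=x(1+s-c+csx)-1$. By (\ref{eq:MP}), $Q(x)=(x-m)(csx+1/m)$, and hence $\E|m_n-m|\leq m\,\E|Q(m_n)|\rightarrow0$.

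Every subsequence now has a further subsequence along which, almost surely, $m_n\rightarrow m$ for all rational $s>0$. The empirical distributions live on $[0,\infty)$ and have mean one, so they are tight. Any weak limit along that subsequence has the same Stieltjes transform as $F_c$, by analyticity, and so equals $F_c$.

(ii) The terms of $\|C-I_n\|_F^2=2\sum_{i<j}C_{ij}^2$ are pairwise independent, and each $C_{ij}^2$ is distributed as $u_1^2$. The mean is therefore $2d/\nu$ and the variance is at most $8d/\nu^2$, which is $2/d$ times the squared mean. Chebyshev's inequality finishes the proof.\hfill$\square$

\section*{Use of AI tools}
This paper, including its proofs, was written by an AI system.

\end{document}
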